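# The Price of Confidence in Undiscounted Reinforcement Learning: An Exact Variance Formula for Every MDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning from a single trajectory of an unknown communicating Markov Decision Process (MDP) under the average-reward criterion. Variance-aware regret bounds have the form $\sqrt{\mathcal V\,T\log(1/\delta)}$, where $\mathcal V$ aggregates the local variances $\mathbf V^\star_{s,a}$ of the bias function. We identify the right aggregate for each MDP. It is

$$\Gamma=\sup_\rho\sum_{s,a}\mathbf V^\star_{s,a}\,\frac{\mathbb E_\rho[\omega_{s,a}^2]}{\mathbb E_\rho[\omega_{s,a}]},$$

where $\rho$ ranges over distributions on the state-action frequencies $\omega$ of optimal policies. Consider guarantees $(\alpha+\beta\log(1/\delta))\sqrt T$ that hold for all $\delta$ on a neighbourhood of a given MDP. We prove that the smallest achievable value of $2\alpha\beta$ tends to $\Gamma$ in the high-confidence regime $\beta\to0$. One algorithm, with no prior knowledge of the MDP, attains this limit at all communicating MDPs. Its finite-time bound separates the cost of confidence from the cost of exploration. On simple examples, $\Gamma$ is smaller than the best known coefficient by a factor of order $S$ or $SA$, where $S$ and $A$ are the numbers of states and actions.

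## 1. Introduction

Let $M$ be an MDP with $S\ge2$ states and $A$ actions, and let $\mathcal Z$ be its set of state-action pairs. We write $s_z$ for the state of a pair $z$. Playing $z$ produces a reward and a next state $(r,s')\in[0,1]\times\mathcal S$ with unknown law $P_z$. The mean reward is $\mu_z$ and the law of the next state is $p_z$. The learner plays pairs $z_1,\dots,z_T$ along one trajectory, from an arbitrary initial state.

We assume that $M$ is communicating, with diameter $D$. Its optimal gain $g^\star$ and a bias function $b^\star$ then solve the optimality equation

$$g^\star+b^\star(s)=\max_a\big(\mu_{s,a}+p_{s,a}b^\star\big).$$

For a function $u$ on $\mathcal S$, put $f_u(r,s')=r+u(s')$, and let $f^\star=f_{b^\star}$.

**Definition 1 (Regret and local variance).** The regret is $\mathfrak R_T=Tg^\star-\sum_{t\le T}r_t$. The local variance at $z$ is $\mathbf V^\star_z=\mathbb V_{P_z}(f^\star)$.

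For deterministic rewards, this is the local variance of Talebi and Maillard (2018). Their bound for KL-UCRL in ergodic MDPs has a leading term of order $\sqrt{S\sum_z\mathbf V^\star_z\,T\log(\log T/\delta)}$. Their lower bound, of order $\sqrt{SA\max_z\mathbf V^\star_z\,T}$, concerns one family of MDPs. These results suggest that local variances measure the difficulty of learning. They leave open how the variances should be combined in a given MDP. Our answer involves the frequencies with which optimal policies visit the pairs.

**Definition 2 (Near-optimal frequencies).** For $\omega\in\mathbb R_+^{\mathcal Z}$, define its imbalance and its loss by

$$\partial\omega=\Big\|\sum_z\omega_z(p_z-\mathbf e_{s_z})\Big\|_1,\qquad \ell(\omega)=\sum_z\omega_z(g^\star-\mu_z).$$

A probability vector with $\partial\omega=0$ is a *stationary frequency*. We denote by $\Omega_\varepsilon$ the polytope of probability vectors with $\partial\omega\le\varepsilon$ and $\ell(\omega)\le\varepsilon$.

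**Definition 3 (Variance of an MDP).** For a polytope $\Omega$ of probability vectors and $v\in\mathbb R_+^{\mathcal Z}$, let

$$\Gamma(\Omega,v)=\sup_\rho\sum_zv_z\frac{\mathbb E_\rho[\omega_z^2]}{\mathbb E_\rho[\omega_z]},\qquad \Lambda(\Omega,v)=\max_{\omega\in\Omega}\Big(\sum_z\sqrt{\omega_zv_z}\Big)^2 .$$

The supremum is over finitely supported laws $\rho$ on $\Omega$, and $0/0=0$. We write $\Gamma_\varepsilon$ and $\Lambda_\varepsilon$ for the values at $(\Omega_\varepsilon,\mathbf V^\star)$, and we drop the subscript when $\varepsilon=0$.

To interpret $\Gamma$, set $\|\omega\|_\xi^2=\sum_z\mathbf V^\star_z\omega_z^2/\xi_z$. If $T$ observations are collected with frequencies $\xi$, the gain of $\omega$ can be estimated with variance about $\|\omega\|_\xi^2/T$. Thus $\Gamma$ is the largest value of $\mathbb E_\rho\|\omega\|^2_\xi$ when the data come from the mixture itself, that is, when $\xi=\mathbb E_\rho[\omega]$.

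**Main contributions.** We give an algorithm with inputs $T$, $\beta>0$ and $\eta\in(0,1]$. In every communicating MDP and for every $\delta$, with probability at least $1-\delta-1/T$, it satisfies

$$\mathfrak R_T\le\Big[(1+\eta)\frac{\Gamma_\varepsilon}{2\beta}+\beta\log\frac1\delta+\frac C\eta\sqrt{\Lambda_\varepsilon}\Big]\sqrt T+\widetilde{\mathcal O}(T^{9/20}),$$

where $\varepsilon=T^{-1/5}$ and $C$ is universal (Theorem 12). We then prove that at every MDP the coefficient $\Gamma/2$ cannot be lowered, even by an algorithm designed for a shrinking neighbourhood of that MDP (Theorem 7). Together, these give the exact high-confidence trade-off between the regret and its tail (Theorem 13).

When $\beta$ is tuned to one confidence level, the leading terms become

$$(1+\eta)\sqrt{2\Gamma_\varepsilon T\log(1/\delta)}+\frac C\eta\sqrt{\Lambda_\varepsilon T},\qquad\text{with}\quad \Gamma_\varepsilon\le\Lambda_\varepsilon\le\sum_z\mathbf V^\star_z .$$

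Only the smaller quantity multiplies $\log(1/\delta)$. For this single-level criterion, we determine the optimal regret as $\delta\to0$ within a universal factor at every MDP, and exactly under a simple condition (Theorem 15).

**Related work.** The minimax rate $\sqrt{DSAT}$ goes back to Jaksch et al. (2010), and KL-UCRL is due to Filippi et al. (2010). Maillard et al. (2014) proposed the variance of the value function as a measure of hardness. Zhang and Ji (2019) and Boone and Zhang (2024) reach the minimax rate up to logarithms.

The strongest variance-aware bound that we know is that of Zamir, Zurek and Chen (2026). It has order $\sqrt{SA\cdot\mathrm{Var}}$ up to logarithms of $SAT/\delta$, where $\mathrm{Var}$ is the variance accumulated along the trajectory, and it uses a known bound on the span of $b^\star$. In episodic MDPs, Zamir, Boone, Zurek and Chen (2026) remove the logarithms from the expected minimax regret, and Lee and Oh (2025) also dispense with strict optimism. For bandits, worst-case trade-offs between the regret and its tail are studied by Gerchinovitz and Lattimore (2016) and Simchi-Levi et al. (2022). The lower bounds in these lines of work concern particular hard instances. Exact instance-wise results in the tradition of Burnetas and Katehakis (1997) concern the logarithmic expected regret.

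Several of our tools are borrowed. The program defining our target frequencies is a Gaussian form of the decision-estimation coefficient of Foster et al. (2021). Bonuses adapted to the expected number of visits come from MOSS (Audibert and Bubeck, 2009). Reference value functions are used by Zhang et al. (2020), and gradient steps that steer frequencies by Cheung (2019). Norms similar to $\|\omega\|_\xi$, and elimination based on them, appear in policy identification (Wagenmaker and Jamieson, 2022; Al-Marjani et al., 2023).

## 2. Background Material and The FBO Algorithm

We write $\mathbb S(u)=\max u-\min u$ and $\Psi=\mathbb S(b^\star)$. The letter $C$ denotes universal constants.

We use three standard facts about communicating MDPs with non-negative rewards (Puterman, 1994; Jaksch et al., 2010):

- The optimal gain is the largest mean reward of a stationary frequency.
- Each extreme stationary frequency is that of a deterministic policy on one recurrent class.
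- Every solution of the optimality equation has span at most the gain times the diameter.

The gap of $z$ relative to a function $u$ is

$$\varphi_u(z)=g^\star+u(s_z)-\mu_z-p_zu .$$

The usual gap $\varphi=\varphi_{b^\star}$ is non-negative, and it vanishes on the support of each $\omega\in\Omega_0$. For every $\omega\ge0$,

$$|\langle\omega,\varphi_u\rangle-\ell(\omega)|\le\mathbb S(u)\,\partial\omega.\tag{1}$$

**Lemma 4 (Perturbed planning).** Let $\widehat M$ be an MDP such that $|\hat\mu_z-\mu_z|+4D\|\hat p_z-p_z\|_1\le\varepsilon_0\le1$ for all $z$. Then $\widehat M$ has diameter at most $2D$. Add to its rewards a bonus with values in $[0,B_0]$, where $B_0\le1$, and let $(\tilde g,u)$ solve the resulting optimality equation. Then

$$\mathbb S(u)\le4D,\qquad-\varepsilon_0\le\tilde g-g^\star\le\varepsilon_0+B_0,\qquad\varphi_u\ge-B_0-2\varepsilon_0 .$$

Moreover, $\varphi_u(z)\le B_0+2\varepsilon_0$ for every pair $z$ that is greedy in that equation.

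**The FBO algorithm.** The name stands for Frequency-Balanced Optimism. Given $T,\beta,\eta$, set

$$\kappa=\Big(\frac\eta{10}\Big)^2,\quad\gamma=\frac{1+3\sqrt\kappa}{\beta\sqrt T},\quad\varepsilon=T^{-1/5},\quad\varsigma=T^{-3/20},\quad\iota=10\log(SAT).$$

Define block sizes by $n_0=\lceil T^{9/20}\rceil$ and $n_{j+1}=\lfloor(1+\kappa)n_j\rfloor$.

The algorithm begins with a *warm-up*. For each $z$ in turn, it runs a fresh copy of UCRL2, with confidence parameter $e^{-\iota}$ and artificial reward $\mathbb I\{z_t=z\}$, until that copy has played $z$ a total of $2n_0$ times. The first $n_0$ of these outcomes form the *pilot batch* of $z$, and the others form its *block* $0$. All other warm-up data are discarded. After the warm-up, the outcomes of $z$ are grouped into consecutive blocks $1,2,\dots$ of sizes $n_1,n_2,\dots$.

The pilot batches define an empirical MDP. Let $\bar b$ be a bias function of this MDP, and let $\overline\Omega$ be its own set $\Omega_{\varepsilon/2}$. Let $v_z$ be $\varepsilon$ plus the empirical variance of $f_{\bar b}$ on the pilot batch of $z$. Choose $\bar\omega$ attaining

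$$F=\max_{\omega\in\overline\Omega}\sum_z\sqrt{v_z(n_0+\kappa T\omega_z)},$$

and put

$$\bar n_z=n_0+\kappa T\bar\omega_z,\qquad d_z=\frac{\sqrt{v_z\bar n_z}}{\kappa T},\qquad B_{z,j}=\min\Big\{\frac\varepsilon5,\ \frac{n_0+\sqrt{v_z}\,(\bar n_zn_j)^{1/4}}{n_j}\Big\}.$$

The remaining time is divided into *stages*. A stage ends whenever a block is completed. During a stage, the estimates $(\hat\mu_z,\hat p_z)$ use only the last complete block $j$ of $z$, and $\tilde\mu_z=\hat\mu_z+B_{z,j}$. Let $\widehat\Omega$ be the set of all stationary frequencies of $\hat p$. For $\omega,\xi\in\widehat\Omega$, define the index

$$I(\omega,\xi)=\langle\omega,\tilde\mu\rangle+\sum_z\frac{\frac\gamma2v_z\omega_z^2+d_z\omega_z}{\xi_z+\varsigma}.\tag{2}$$

> **Algorithm 1: FBO$(T,\beta,\eta)$.** Run the warm-up and compute the pilot quantities. Then, in each stage:
>
> 1. Choose a target $\xi\in\widehat\Omega$ minimizing $\max_{\omega\in\widehat\Omega}I(\omega,\xi)-\langle\xi,\tilde\mu\rangle$. Set $c=0\in\mathbb R^{\mathcal Z}$.
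> 2. Until the stage ends, repeat the following *episode*.
>    - Solve the optimality equation with kernel $\hat p$ and rewards $\tilde\mu+c$.
>    - Play greedily for $\lceil T^{11/20}\rceil$ steps, or until the stage ends.
>    - Let $\tau$ and $N$ be the length and the visit counts of the episode. Replace $c$ by the projection of $c+T^{-11/10}(\tau\xi-N)$ on $[0,T^{-1/3}]^{\mathcal Z}$.
>
> If an empirical MDP is not communicating, play arbitrarily from then on.

**Remark 5.** Step 1 is a convex minimization, but its objective is a maximum over exponentially many policies. Replacing $\omega_z^2$ in (2) by $\omega_z\max_{\omega'\in\overline\Omega}\omega'_z$ makes the inner problem a linear program. The proof of Theorem 12 applies to this variant, with $\sum_z\mathbf V^\star_z\max_{\omega\in\Omega_\varepsilon}\omega_z$ in place of $\Gamma_\varepsilon$.

## 3. Regret Lower Bound

An algorithm built for a single MDP has nothing to learn, so we measure difficulty on small neighbourhoods. Let $\mathcal B(M,x)$ be the set of MDPs $M'$ with $e^{-x}P_z\le P'_z\le e^xP_z$ for all $z$.

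**Definition 6 (Local guarantees).** The pair $(\alpha,\beta)$ is *achievable at $M$* if, for every $K>0$, there are algorithms $(\mathbb A_T)_T$ such that for all $\delta\in(0,1)$,

$$\limsup_{T\to\infty}\ \sup_{M'\in\mathcal B(M,K/\sqrt T)}\mathbb P_{M'}\Big(\mathfrak R_T>\big(\alpha+\beta\log\tfrac1\delta\big)\sqrt T\Big)\le\delta .$$

Here the regret is measured in $M'$. We denote by $\alpha_M(\beta)$ the infimum of such $\alpha$. Similarly, $q_M(\delta)$ is the infimum of the numbers $q$ for which the threshold $q\sqrt T$ can be met at the single level $\delta$.

**Theorem 7 (Lower bound at every MDP).** For every communicating MDP $M$ and every $\beta\in(0,1/2]$,

$$\alpha_M(\beta)\ge\frac\Gamma{2\beta}-\frac{\beta\Gamma}2-3\beta\log\frac1\beta .$$

The proof is in Appendix A. Given $\rho$, we perturb $M$ so that each play of a pair costs exactly as much reward as the information it provides is worth, on average over a family of alternatives. The learner's visit counts then cancel from the change-of-measure inequality, which is why no constant is lost.

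## 4. Concentration Inequalities and Near-Optimal Frequencies

This section collects the tools for the upper bound. They are proved in Appendix B.

An accurate model need not have a bias function close to $b^\star$. However, the difference has a small variance along near-optimal frequencies, and this is all that we need.

**Lemma 8 (Stability).** Let $\varepsilon\ge0$. Let $u,u'$ have span at most $4D$ and satisfy $\varphi_u,\varphi_{u'}\ge-\varepsilon$. Then for every $\omega\ge0$,

$$\sum_z\omega_z\mathbb V_{p_z}(u-u')\le32D\big(\varepsilon\|\omega\|_1+\ell(\omega)\big)+192D^2\,\partial\omega .$$

In particular, for $\omega\in\Omega_\varepsilon$ and every $z$,

$$\sqrt{\omega_z\mathbb V_{P_z}(f_u)}\le\sqrt{\omega_z\mathbf V^\star_z}+16D\sqrt\varepsilon.\tag{3}$$

Taking $\varepsilon=0$ shows that $\Gamma$ and $\Lambda$ do not depend on the choice of $b^\star$.

**Lemma 9 (Properties of $\Gamma$ and $\Lambda$).**

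(i) Let $\sigma_\varepsilon^2=\max_{\omega\in\Omega_\varepsilon}\langle\omega,\mathbf V^\star\rangle$. Then $\sigma_\varepsilon^2\le2\Psi+\frac12+4D^2\varepsilon$, and

$$\sigma_\varepsilon^2\le\Gamma_\varepsilon\le\sum_z\mathbf V^\star_z\max_{\omega\in\Omega_\varepsilon}\omega_z\le\Lambda_\varepsilon\le\min\Big\{\sum_z\mathbf V^\star_z,\ SA\,\sigma_\varepsilon^2\Big\}.$$

(ii) Let $\Omega\subseteq\Omega_\varepsilon$, and suppose that $\sqrt{\omega_zv_z}\le\sqrt{\omega_z\mathbf V^\star_z}+x$ for all $\omega\in\Omega$ and all $z$, where $x\ge0$. Then

$$\Gamma(\Omega,v)\le\Gamma_\varepsilon+SA(2Dx+x^2),\qquad\sqrt{\Lambda(\Omega,v)}\le\sqrt{\Lambda_\varepsilon}+SAx .$$

(iii) If $M_T\to M$ in total variation and $\varepsilon_T\to0$, then $\limsup\Gamma_{\varepsilon_T}(M_T)\le\Gamma(M)$ and $\limsup\Lambda_{\varepsilon_T}(M_T)\le\Lambda(M)$.

The next lemma is the way $\Gamma$ enters the upper bound.

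**Lemma 10 (Self-consistent mixtures).** Let $\mathcal U$ be a finite set of vectors, and let $I(\omega,\xi)$ be continuous in $\xi$. There is a law $\rho$ on $\mathcal U$ that is supported on the maximizers over $\mathcal U$ of $I(\cdot,\mathbb E_\rho[\omega])$.

Finally, we do not require confidence intervals to hold at all pairs. We control their squared violations instead, with the sharp exponent $1/2$ and independently of the number of blocks.

**Lemma 11 (Total violation).** Let $(Y_j)$ be independent, with $\mathbb P(Y_j>y)\le2e^{-y^2/2}$ for all $y\ge0$. Let $n_{j+1}\ge(1+\kappa/2)n_j>0$ with $\kappa\in(0,1]$. For $\bar n>0$, put $\theta_j=(\bar n/n_j)^{1/4}+(n_j/\bar n)^{1/2}$. Then

$$\log\mathbb E\exp\Big(\frac12\sum_j(Y_j-\theta_j)_+^2\Big)\le\frac C\kappa .$$

## 5. Variance-Aware Regret Bound for FBO

We write $\mathcal O^*(T^x)$ for $T^x$ times a fixed polynomial in $S,A,D,\beta,1/\beta,1/\eta$ and $\log T$.

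**Theorem 12 (Regret of FBO).** Let $T\ge2$, $\beta>0$, $\eta\in(0,1]$ and $\varepsilon=T^{-1/5}$. For every communicating MDP, every initial state and every $\delta\in(0,1)$, with probability at least $1-\delta-1/T$,

$$\mathfrak R_T\le\Big[(1+\eta)\frac{\Gamma_\varepsilon}{2\beta}+\beta\log\frac1\delta+\frac C\eta\sqrt{\Lambda_\varepsilon}\Big]\sqrt T+\mathcal O^*(T^{9/20}).$$

**Theorem 13 (The exact price of confidence).** For every communicating MDP $M$,

$$\lim_{\beta\to0}2\beta\,\alpha_M(\beta)=\Gamma(M).$$

FBO with $\eta=\sqrt\beta$ attains this limit at all such $M$ simultaneously.

*Proof.* For large $T$, the MDPs in $\mathcal B(M,K/\sqrt T)$ have diameter at most $2D$ by Lemma 4. Theorem 12 and Lemma 9(iii) then show that FBO achieves $(\alpha,\beta)$ whenever

$$\alpha>(1+\sqrt\beta)\frac{\Gamma}{2\beta}+C\sqrt{\Lambda/\beta}.$$

Theorem 7 gives the matching lower bound. $\square$

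**Remark 14.** The parameter $\beta$ is first used after the warm-up, and the proof allows it to depend on the pilot batches. For a fixed $\delta\le1/2$, one may therefore take

$$\beta=\max\Big\{\sqrt{\Gamma(\overline\Omega,v)/(2\log(1/\delta))},\ 1/\log T\Big\}.$$

Without prior knowledge, this gives $\mathfrak R_T\le(1+\eta)\sqrt{2\Gamma_\varepsilon T\log(1/\delta)}+C\sqrt{\Lambda_\varepsilon T}/\eta+o(\sqrt T)$.

If only one confidence level matters, the learner may ignore the rest of the tail. A first-moment version of $\Gamma$ then appears:

$$\Gamma^\circ=\sup_\rho\big(\mathbb E_\rho\|\omega\|_{\mathbb E_\rho[\omega]}\big)^2\le\Gamma,$$

where $\rho$ ranges over finitely supported laws on $\Omega_0$.

**Theorem 15 (One confidence level).** For every communicating MDP, all limit points of $q_M(\delta)/\sqrt{2\log(1/\delta)}$ as $\delta\to0$ lie between $\sqrt{\Gamma^\circ}$ and $\min\{\sqrt\Gamma,15\sqrt{\Gamma^\circ}\}$.

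Suppose further that each coordinate $\omega_z$ takes at most one non-zero value on the vertices of $\Omega_0$. Then $\Gamma^\circ=\Gamma=\sum_z\mathbf V^\star_z\max_{\omega\in\Omega_0}\omega_z$, so that

$$q_M(\delta)=\big(\sqrt{2\Gamma}+o(1)\big)\sqrt{\log(1/\delta)}.$$

The condition holds when all optimal frequencies share one state distribution. It also holds when the extreme ones have disjoint supports. The proof is in Appendix D.

**Sketch of proof of Theorem 12.** Appendix C contains the full proof. After the warm-up, every bias function computed by FBO nearly solves the true optimality equation. By Lemma 8, the only estimation errors of first order are then those of the fixed function $f_{\bar b}$. The regret splits into three terms.

**Term (a)** is the shortfall of the planned gain. The bonus $B$ may leave a pair underestimated by some amount $x_z$. For an optimal frequency $\omega^\star$, completing the square gives, roughly,

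$$\langle\omega^\star,x\rangle\le\frac\gamma2\|\omega^\star\|_\xi^2+\frac1\gamma\sum_z\frac{\xi_zx_z^2}{2\mathbf V^\star_z}.$$

This is a transportation inequality for the whole model, whereas the analysis of KL-UCRL applies one to each pair separately. The index (2) covers the first part, at a cost of $\gamma\Gamma_\varepsilon/2$ per step by Lemma 10. The vector $c$ lets us replace $\xi$ by the actual visit counts in the second part. That part then sums to about $1/\gamma$ times the total violation of Lemma 11.

**Term (b)** is the sum of the bonuses $B$. It is of order $\sqrt{\Lambda_\varepsilon T}/\eta$.

**Term (c)** is the difference between estimated and observed outcomes. Each block enters it once as an observation and once, with the opposite sign, as the estimate used during the next block. Consecutive blocks have nearly equal sizes, so the two contributions almost cancel. This cancellation preserves the exact constant.

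**Illustrative examples.** Table 1 compares the coefficients of $T\log(1/\delta)$ on three MDPs. Each has many optimal policies, so its small perturbations pose a real learning problem.

- *Two-state.* The states have rewards $0$ and $1$, and every action switches state with probability $p$. All local variances equal $V=(1-p)/(4p)$.
- *Uniform.* Half of the states have reward $1$ and the others have reward $0$. Every action leads to a uniformly drawn state.
- *Hub.* A hub has $n\ge4$ actions, each with reward $1/2$. Action $i$ leads to leaf $i$ with probability $n^{-1/2}$, and otherwise to one of the $n$ leaves drawn uniformly. All actions at a leaf return to the hub. One of them has a Bernoulli$(1/2)$ reward, and the others have reward $0$.

| MDP | $S\sum_z\mathbf V^\star_z$ (KL-UCRL bound) | $SA\,\sigma_0^2$ (cumulative variance) | $\Lambda$ | $\Gamma$ |
|---|---|---|---|---|
| Two-state | $4AV$ | $2AV$ | $2AV$ | $AV$ |
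| Uniform | $S^2A/4$ | $SA/4$ | $SA/4$ | $A/4$ |
| Hub | $n(n+1)/4$ | $n(n+1)/8$ | $n/8$ | in $[1/8,3/8]$ |

*Table 1: Four ways of aggregating the local variances.*

The first two values of $\Gamma$ follow from Theorem 15. For the third, convexity lets us restrict $\rho$ to the $n$ vertices. The noisy pair of leaf $i$ has frequency $x+y$ under action $i$ and $x$ under the others, where $y=1/(2\sqrt n)$ and $nx+y=1/2$. Its ratio $\mathbb E_\rho[\omega_z^2]/\mathbb E_\rho[\omega_z]$ is at most $x+\rho_i(y+y^2/x)$, and these numbers sum to at most $3/2$.

The gain also holds uniformly over classes of MDPs. If $p_z(s')\le L/S$ for all $z$ and $s'$, then Lemma 9(i) gives $\Gamma_\varepsilon\le(L/S+\varepsilon)\sum_z\mathbf V^\star_z$.

## 6. Conclusion

The local variances of the bias function determine exactly the price of high confidence at every communicating MDP, once they are weighted as in Definition 3. With a single optimal frequency, $\Gamma$ is the usual asymptotic variance of the total reward. With several, it also accounts for how much each optimal policy reveals about the others.

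Several questions remain open. The lower-order term of Theorem 12 becomes negligible only after a large polynomial burn-in. The version of FBO that attains $\Gamma$ is not computationally efficient. For a single confidence level, we have not found the exact constant when $\Gamma^\circ<\Gamma$. Finally, we do not claim that the term in $\Lambda$ is optimal at every MDP.

## Appendix A. Regret Lower Bound

In this appendix $M$ is fixed and $T\to\infty$. We write $N_T$ for the vector of visit counts.

**Lemma 16 (Local expansion).** Let $M'=M'_T\in\mathcal B(M,K/\sqrt T)$, and define the bounded vector $\vartheta$ by $\vartheta_z=\sqrt T(P'_z-P_z)f^\star$. Then

$$\sqrt T\,\big(g^\star(M')-g^\star\big)=\max_{\omega\in\Omega_0}\langle\omega,\vartheta\rangle+o(1).\tag{4}$$

Moreover, on every trajectory,

$$\sum_{t\le T}r_t=Tg^\star-\langle N_T,\varphi\rangle+\frac{\langle N_T,\vartheta\rangle}{\sqrt T}+W_T+\mathcal O(1),\tag{5}$$

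where $W_T=\sum_{t\le T}\big(f^\star(r_t,s_{t+1})-P'_{z_t}f^\star\big)$ is a martingale with bounded increments under $M'$.

*Proof.* We have $P'_zf^\star-b^\star(s_z)=g^\star-\varphi(z)+\vartheta_z/\sqrt T$. Summing along the trajectory gives (5).

The same identity shows that a stationary frequency $\omega'$ of $M'$ has gain $g^\star-\langle\omega',\varphi\rangle+\langle\omega',\vartheta\rangle/\sqrt T$. By Lemma 4, the optimal frequencies of $M'$ accumulate in $\Omega_0$. This gives the upper bound in (4).

Conversely, let $\omega$ be a vertex of $\Omega_0$. The supports of the transitions are unchanged, so its recurrent class remains closed and irreducible in $M'$ under the same policy. The corresponding frequency $\omega'$ has the same support as $\omega$ and converges to it. Hence $\langle\omega',\varphi\rangle=0$, which gives the lower bound. $\square$

For $\lambda\in\mathbb R^{\mathcal Z}$, let $M[\lambda]$ have laws proportional to $\exp(\lambda_zf^\star/\sqrt T)\,P_z$. For bounded $\lambda$, this MDP lies in some $\mathcal B(M,K/\sqrt T)$. Expanding the log-moment generating function of $f^\star$ gives

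$$\vartheta_z=\lambda_z\mathbf V^\star_z+o(1),\qquad T\cdot\mathrm{KL}\big(P_z[\lambda],P_z[\lambda']\big)=\tfrac12(\lambda_z-\lambda'_z)^2\mathbf V^\star_z+o(1).\tag{6}$$

### A.1 Proof of Theorem 7

Let $(\alpha,\beta)$ be achievable, and fix $y\in(0,1/\beta)$. Fix a finitely supported law $\rho$ on $\Omega_0$, with mean $\xi$. Put

$$h_z(\omega)=\frac{\omega_z}{\xi_z},\qquad k_z=\tfrac12\mathbf V^\star_z\,\mathbb E_\rho[h_z^2],\qquad\Gamma_\rho=\mathbb E_\rho\|\omega\|_\xi^2=2\langle\xi,k\rangle .$$

The reference MDP is $M^0=M[\lambda^0]$, with $\lambda^0_z=-\frac y2\mathbb E_\rho[h_z^2]$. For $\omega$ in the support of $\rho$, the alternative is $M^\omega=M[\lambda^0+yh(\omega)]$. Take algorithms as in Definition 6, for a value of $K$ that covers these MDPs.

Let $U^\omega=(Tg^\star(M^\omega)-\sum_tr_t)/\sqrt T$. Apply (4) to $M^\omega$ and (5) to $M^0$. Since $\varphi\ge0$, on every trajectory

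$$U^\omega\ge y\|\omega\|_\xi^2+y\langle N_T/T-\omega,\,k\rangle-W_T/\sqrt T-o(1).$$

The right-hand side has a bounded second moment under $M^0$. Truncating it from above at a level $x>0$ therefore changes its mean by $\mathcal O(1/x)$, uniformly in $T$. With $m=\mathbb E^0[N_T]/T$, we obtain

$$\mathbb E_\rho\,\mathbb E^0[U^\omega\wedge x]\ge\tfrac y2\Gamma_\rho+y\langle m,k\rangle-\mathcal O(1/x)-o(1).$$

By (6) and the chain rule for the KL divergence,

$$\mathbb E_\rho\,\mathrm{KL}(\mathbb P^0,\mathbb P^\omega)=y^2\langle m,k\rangle+o(1).$$

By achievability and the reverse Fatou lemma, for $x>\alpha$,

$$\limsup_T\mathbb E^\omega e^{y(U^\omega\wedge x)}\le e^{y\alpha}+\int_\alpha^xye^{yt}e^{-(t-\alpha)/\beta}\,dt\le\frac{e^{y\alpha}}{1-y\beta}.$$

We now use the Donsker–Varadhan inequality

$$y\,\mathbb E^0[U^\omega\wedge x]-\mathrm{KL}(\mathbb P^0,\mathbb P^\omega)\le\log\mathbb E^\omega e^{y(U^\omega\wedge x)}$$

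and average it over $\rho$. The terms in $m$ cancel. Letting $T\to\infty$ and then $x\to\infty$ yields

$$\tfrac12y^2\Gamma_\rho\le y\alpha+\log\frac1{1-y\beta}.$$

Take the supremum over $\rho$ and choose $y=(1-\beta^2)/\beta$. The claim follows because $2/(1-\beta^2)\le3$. $\square$

## Appendix B. Technical Lemmas

### B.1 Proof of Lemma 4

Fix a target state, and let $h\in[0,D]^{\mathcal S}$ be its minimal expected hitting time in $M$. Every other state has a pair $z$ with $p_zh=h(s_z)-1$, and then $\hat p_zh\le h(s_z)-1/2$. The hitting time in $\widehat M$ is therefore at most $2D$. The modified rewards lie in $[0,2]$, so $\mathbb S(u)\le4D$.

The optimality equation now gives

$$g^\star-\varphi_u(z)\le\tilde g+\varepsilon_0\ \text{ for all }z,\qquad g^\star-\varphi_u(z)\ge\tilde g-B_0-\varepsilon_0\ \text{ for greedy }z.$$

Average the first inequality under an optimal frequency of $M$. Average the second under a stationary frequency of the greedy policy in $M$. By (1), this gives the two bounds on $\tilde g-g^\star$. Substituting them back gives the bounds on $\varphi_u$. $\square$

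### B.2 Proof of Lemma 8

Shift $w=u-u'$ so that it takes values in $[0,8D]$. Then

$$\mathbb V_{p_z}(w)\le p_zw^2-w(s_z)^2+16D\,|w(s_z)-p_zw|,$$

and

$$|w(s_z)-p_zw|=|\varphi_u(z)-\varphi_{u'}(z)|\le\varphi_u(z)+\varphi_{u'}(z)+2\varepsilon .$$

Sum against $\omega$. The terms $p_zw^2-w(s_z)^2$ contribute at most $64D^2\partial\omega$, and (1) bounds the rest. For (3), take $u'=b^\star$ and use the triangle inequality for standard deviations. $\square$

### B.3 Proof of Lemma 9

(i) Shift $b^\star$ into $[-\Psi/2,\Psi/2]$. Since $|b^\star(s_z)-p_zb^\star|\le1+\varphi(z)$,

$$\mathbb V_{p_z}(b^\star)\le p_z(b^\star)^2-b^\star(s_z)^2+\Psi\big(1+\varphi(z)\big).$$

By (1), the average of this bound under $\omega\in\Omega_\varepsilon$ is at most $\Psi+2D^2\varepsilon$. The bound on $\sigma_\varepsilon^2$ follows from $\mathbf V^\star_z\le2\mathbb V_{p_z}(b^\star)+\frac12$.

In the chain, the first inequality comes from point masses $\rho$. The second comes from $\omega_z^2\le\omega_z\max_{\Omega_\varepsilon}\omega_z$. For the third, let $w_z=\mathbf V^\star_z\max_{\Omega_\varepsilon}\omega_z$ and $W=\sum_zw_z$. Mixing the maximizers with weights $w_z/W$ gives a frequency with $\omega_z\mathbf V^\star_z\ge w_z^2/W$ for all $z$, so $\Lambda_\varepsilon\ge W$. The last inequality is Cauchy–Schwarz.

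(ii) Since $\mathbf V^\star_z\le D^2$, we have $v_z\omega_z^2\le\mathbf V^\star_z\omega_z^2+(2Dx+x^2)\omega_z$. This gives the bound on $\Gamma(\Omega,v)$. The bound on $\Lambda(\Omega,v)$ is immediate.

(iii) By Lemma 4, there is a sequence $\varepsilon'_T\to0$ such that $\Omega_{\varepsilon_T}(M_T)\subseteq\Omega_{\varepsilon'_T}(M)$ and the bias $u$ of $M_T$ satisfies $\varphi_u\ge-\varepsilon'_T$. Its span is at most $4D$, so the variances of $f_u$ under $M_T$ and $M$ differ by $o(1)$. By (3) and (ii), it remains to show that $\Gamma_\varepsilon\to\Gamma$ and $\Lambda_\varepsilon\to\Lambda$ for the fixed MDP $M$.

By compactness, each $\omega\in\Omega_\varepsilon$ is within distance $x$ of a convex combination of vertices of $\Omega_0$, where $x\to0$ with $\varepsilon$. This settles the case of $\Lambda$.

For $\Gamma$, delete the vertices of weight less than $\sqrt x$ from this combination and renormalize. Call the result $\omega'\in\Omega_0$. Its non-zero entries are at least $\sqrt x$ times a positive constant depending only on $M$. Hence, coordinatewise,

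$$(1-x')\,\omega'\le\omega\le\omega'+x',$$

where $x'\to0$ uniformly in $\omega$. It follows that $\omega_z^2\le(\omega'_z)^2+x'\omega'_z+x'\omega_z$. For every $\rho$, therefore,

$$\frac{\mathbb E_\rho[\omega_z^2]}{\mathbb E_\rho[\omega_z]}\le\frac1{1-x'}\Big(\frac{\mathbb E_\rho[(\omega'_z)^2]}{\mathbb E_\rho[\omega'_z]}+x'\Big)+x'.$$

Multiplying by $\mathbf V^\star_z$ and summing over $z$ concludes the proof. $\square$

### B.4 Proofs of Lemmas 10 and 11

For Lemma 10, map $\rho$ to the set of laws supported on the maximizers of $I(\cdot,\mathbb E_\rho[\omega])$. This map has non-empty convex values and a closed graph, so Kakutani's theorem gives a fixed point.

For Lemma 11, let $X_j=(Y_j-\theta_j)_+$. Then

$$\mathbb Ee^{X_j^2/2}=1+\int_0^\infty xe^{x^2/2}\,\mathbb P(X_j>x)\,dx\le1+2\int_0^\infty xe^{-\theta_jx}\,dx=1+\frac2{\theta_j^2}.$$

Moreover, $\theta_j^{-2}\le\min\{(n_j/\bar n)^{1/2},\ \bar n/n_j\}$. Summing two geometric series gives $\sum_j\theta_j^{-2}\le C/\kappa$. $\square$

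## Appendix C. Regret Upper Bound for FBO

We prove Theorem 12. We freely assume finitely many inequalities of the form $\mathcal O^*(T^x)\le T^{x'}$ with $x<x'$. If one of them fails, then $T=\mathcal O^*(1)$ and the bound $\mathfrak R_T\le T$ suffices.

In particular, $\kappa n_0\ge2$, so $1+\kappa/2\le n_{j+1}/n_j\le1+\kappa$. There are thus $\mathcal O^*(1)$ stages and $\mathcal O^*(T^{9/20})$ episodes.

We may draw the pilot batches and the blocks $j\le T$ of all pairs independently in advance. Fix $\omega^\star\in\Omega_0$, and write $\overline\Gamma=\Gamma(\overline\Omega,v)$.

### C.1 The good event

**(E1) The warm-up lasts $\mathcal O^*(n_0)$ steps.** By Theorem 2 of Jaksch et al. (2010), UCRL2 with confidence parameter $\delta'$ has regret at most $34DS\sqrt{At\log(t/\delta')}$ after $t>1$ steps, with probability at least $1-\delta'$. Each artificial reward has optimal gain at least $1/(D+1)$. Hence (E1) fails with probability at most $SAe^{-\iota}$.

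**(E2) All batches are accurate.** For each pilot batch and each block, of size $n$, and for each state $x$,

$$|\hat\mu_z-\mu_z|\le\sqrt{\iota/n},\qquad|\hat p_z(x)-p_z(x)|\le\sqrt{2p_z(x)\iota/n}+\iota/n .$$

On the pilot batches, the empirical means of $r^2$ and $r\,\mathbb I\{s'=x\}$ are also within $\sqrt{\iota/n}$ of their expectations. Each of these bounds fails with probability at most $2e^{-\iota}$, by the inequalities of Hoeffding and Bernstein.

Under (E2), Lemma 4 applies to every empirical MDP with $\varepsilon_0=\mathcal O^*(T^{-9/40})\le\varepsilon/24$. Thus, for any bonus with values in $[0,\varepsilon/4]$, the resulting bias $u$ satisfies

$$\mathbb S(u)\le4D,\qquad\varphi_u\ge-\varepsilon/3,\qquad\varphi_u\le\varepsilon/3\ \text{ on greedy pairs}.\tag{7}$$

This covers $\bar b$ and the bias $u_i$ of every episode $i$. The pilot part of (E2) alone gives

$$\Omega_{2\varepsilon/5}\subseteq\overline\Omega\subseteq\Omega_\varepsilon,\qquad\varepsilon/2\le v_z-\mathbb V_{P_z}(f_{\bar b})\le2\varepsilon.\tag{8}$$

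By (3) and Lemma 9(ii), it follows that

$$\overline\Gamma\le\Gamma_\varepsilon+\mathcal O^*(T^{-1/10}),\qquad F\le\sqrt{\kappa T\Lambda_\varepsilon}+\mathcal O^*(T^{2/5}).\tag{9}$$

**(E3) No block deviates too much.** Condition on pilot batches that satisfy (E2). For an outcome of $z$, let $\zeta=f_{\bar b}(r,s')-P_zf_{\bar b}$, so that $|\zeta|\le5D$. Let $Y_{z,j}$ be the largest absolute partial sum of $\zeta$ within block $j$, divided by $\sqrt{v_zn_j}$. For $0\le y\le\sqrt{2\iota}$, Bernstein's maximal inequality and (8) give

$$\mathbb P(Y_{z,j}>y)\le2\exp\Big(-\frac{y^2v_z/2}{\mathbb V_{P_z}(f_{\bar b})+\frac53Dy\sqrt{v_z/n_j}}\Big)\le2e^{-y^2/2}.$$

The event (E3) is that $Y_{z,j}\le\sqrt{2\iota}$ for all $z$ and $j$. Define

$$\theta_{z,j}=\Big(\frac{\bar n_z}{n_j}\Big)^{1/4}+\Big(\frac{n_j}{\bar n_z}\Big)^{1/2},\qquad X_{z,j}=\big(\min\{Y_{z,j},\sqrt{2\iota}\}-\theta_{z,j}\big)_+,\qquad\mathcal E_z=\frac12\sum_jX_{z,j}^2 .$$

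Given the pilot batches, the variables $\mathcal E_z$ are independent, and Lemma 11 gives

$$\log\mathbb E\,e^{\mathcal E_z}\le C/\kappa.\tag{10}$$

**(E4) Visit counts are nearly balanced.** For every time interval of length $\tau$, its visit counts $N$ satisfy $\partial N\le2+S\sqrt{2\iota\tau}$. By the Azuma–Hoeffding inequality, this fails with probability at most $2ST^2e^{-\iota}$.

**(E5) A martingale bound.** For $t$ in episode $i$, let $w_t=u_i-\bar b$, replaced by $0$ if its span exceeds $8D$. By Freedman's inequality, with probability at least $1-e^{-\iota}$,

$$\sum_t\big(p_{z_t}w_t-w_t(s_{t+1})\big)\le T^{-2/5}\sum_t\mathbb V_{p_{z_t}}(w_t)+\iota T^{2/5}.$$

Here and below, sums over $t$ exclude the warm-up.

By a union bound, (E1)–(E5) hold together with probability at least $1-1/T$. Sections C.2–C.5 are deterministic on this event.

### C.2 Regret decomposition

Let $\tau_i$, $N^i$, $c_i$ and $\tilde g_i$ be the length, the visit counts, the vector $c$ and the planned gain of episode $i$.

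By (E4) and Cauchy–Schwarz, $\sum_i\partial N^i=\mathcal O^*(T^{29/40})$. By (1) and (7), $\ell(N^i)\le\varepsilon\tau_i/3+4D\,\partial N^i$. With (E1) and Lemma 8, this gives

$$N_T/T\in\Omega_{2\varepsilon/5}\subseteq\overline\Omega,\qquad\sum_t\mathbb V_{p_{z_t}}(w_t)=\mathcal O^*(T^{4/5}).\tag{11}$$

Consider a block of size $n_j$ and any $w$ of span at most $8D$. Centre $w$ at $p_zw$, and apply (E2) and Cauchy–Schwarz. We obtain

$$|(\hat p_z-p_z)w|\le\sqrt{\frac{2S\iota\,\mathbb V_{p_z}(w)}{n_j}}+\frac{8DS\iota}{n_j}\le\frac{n_0}{2n_j}+\frac{2S\iota\,\mathbb V_{p_z}(w)}{n_0}.\tag{12}$$

Let $e_{z,j}$ be the mean of $\zeta$ on block $j$ of $z$, and let $j_t$ be the last complete block of $z_t$ at time $t$. For $t$ in episode $i$, the optimality equation reads

$$\begin{aligned}\tilde g_i-r_t={}&c_i(z_t)+B_{z_t,j_t}+(e_{z_t,j_t}-\zeta_t)+(\hat p_{z_t}-p_{z_t})w_t\\&+\big(p_{z_t}w_t-w_t(s_{t+1})\big)+\big(u_i(s_{t+1})-u_i(s_t)\big).\end{aligned}$$

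Each of the last three terms sums to at most $\mathcal O^*(T^{9/20})$. For the first, use (11), (12) and the fact that block $j$ serves for at most $n_{j+1}\le2n_j$ plays. For the second, use (E5) and (11). The third telescopes within each episode. Therefore,

$$\mathfrak R_T\le\underbrace{\sum_i\big[\tau_i(g^\star-\tilde g_i)+\langle c_i,N^i\rangle\big]}_{(a)}+\underbrace{\sum_tB_{z_t,j_t}}_{(b)}+\underbrace{\sum_t(e_{z_t,j_t}-\zeta_t)}_{(c)}+\mathcal O^*(T^{9/20}).\tag{13}$$

We will also use the first-order optimality condition for $\bar\omega$:

$$\sum_z\sqrt{v_z/\bar n_z}\,(n_0+\kappa T\omega_z)\le F\qquad\text{for all }\omega\in\overline\Omega.\tag{14}$$

It applies to $\omega^\star$ by (8), and to $N_T/T$ by (11).

### C.3 Analysis of Term (a)

Fix a stage, with length $\tau$, visit counts $N$ and target $\xi$. For each $z$, write $j$ for its last complete block. Note that

$$(\gamma v_z+d_z)/\varsigma=\mathcal O^*(T^{-7/20})\le\varepsilon/20 .$$

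**Step 1: the value of the program.** Apply Lemma 10 to the vertices of $\widehat\Omega$. This gives a law $\rho$ with some mean $\xi'$. The index is convex in $\omega$, so each $\omega$ in the support of $\rho$ maximizes $I(\cdot,\xi')$ over all of $\widehat\Omega$.

We have $0\le I(\omega,\xi')-\langle\omega,\hat\mu\rangle\le\varepsilon/4$ on $\widehat\Omega$. Every maximizer thus satisfies $\ell(\omega)\le\varepsilon/4+2\varepsilon_0$ and $\partial\omega\le\varepsilon_0$, so it lies in $\overline\Omega$ by (8). Since $\xi$ is a minimizer in Algorithm 1,

$$\max_\omega I(\omega,\xi)-\langle\xi,\tilde\mu\rangle\le\mathbb E_\rho I(\omega,\xi')-\langle\xi',\tilde\mu\rangle\le\frac\gamma2\overline\Gamma+\sum_zd_z=\frac\gamma2\overline\Gamma+\frac F{\kappa T}.\tag{15}$$

**Step 2: comparison with $g^\star$.** The frequency $\omega^\star$ need not belong to $\widehat\Omega$, so we linearize the index around it. Let

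$$B'_z=\frac{\gamma v_z\omega^\star_z+d_z}{\xi_z+\varsigma},\qquad a_z=\frac\gamma2v_z(\omega^\star_z)^2+d_z\omega^\star_z .$$

Let $(g',u)$ solve the optimality equation with kernel $\hat p$ and rewards $\tilde\mu+B'$. Then (7) holds for $u$. Since $\omega_z^2\ge2\omega_z\omega^\star_z-(\omega^\star_z)^2$,

$$\max_\omega I(\omega,\xi)\ge g'-\sum_z\frac{\frac\gamma2v_z(\omega^\star_z)^2}{\xi_z+\varsigma}.$$

Now average the inequalities $g'\ge\tilde\mu_z+B'_z+\hat p_zu-u(s_z)$ under $\omega^\star$. With $w=u-\bar b$, we get

$$\max_\omega I(\omega,\xi)\ge g^\star+\sum_z\frac{a_z}{\xi_z+\varsigma}+\sum_z\omega^\star_z\big[B_{z,j}+e_{z,j}+(\hat p_z-p_z)w\big].\tag{16}$$

Put $x_z=\sqrt{v_z/n_j}\,X_{z,j}\,\mathbb I\{\kappa n_j\ge\varsigma T\}$. We claim that the bracket in (16) is at least

$$-x_z-\sqrt{v_z/\bar n_z}-2S\iota\,\mathbb V_{p_z}(w)/n_0 .$$

There are three cases.

- If $B_{z,j}=\varepsilon/5$, the bracket is non-negative. Indeed, its last two terms add up to the estimation error of $P_zf_u$, which is at most $\varepsilon_0$ in absolute value.
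- If $B_{z,j}<\varepsilon/5$ and $\kappa n_j<\varsigma T$, then (E3) gives $n_j|e_{z,j}|=\mathcal O^*(T^{17/40})\le n_0/2$. The claim follows from (12).
- Otherwise, $Y_{z,j}\le\theta_{z,j}+X_{z,j}$ gives $|e_{z,j}|\le\sqrt{v_z}(\bar n_zn_j)^{1/4}/n_j+\sqrt{v_z/\bar n_z}+x_z$. The claim again follows from (12).

Define

$$y_z=\frac{\omega^\star_zv_z}{\gamma\omega^\star_zv_z+2d_z},\qquad c^\star_z=\frac{y_zx_z^2}{2v_z}.$$

Then $y_z\le1/\gamma$, and $\sum_zy_z\le F/2$ by (14). Completing the square shows that

$$\omega^\star_zx_z-\frac{a_z}{\xi_z+\varsigma}\le c^\star_z(\xi_z+\varsigma).$$

Lemma 8 gives $\sum_z\omega^\star_z\mathbb V_{p_z}(w)\le32D\varepsilon$. Combining these bounds with (14), (15) and (16), we find

$$g^\star-\langle\xi,\tilde\mu\rangle\le\frac\gamma2\overline\Gamma+\frac{2F}{\kappa T}+\langle c^\star,\xi+\varsigma\mathbf 1\rangle+\mathcal O^*(T^{-13/20}).\tag{17}$$

**Step 3: from the target to the visit counts.** We have $0\le c^\star_z\le\kappa\iota/(\gamma\varsigma T)=\mathcal O^*(T^{-7/20})\le T^{-1/3}$. So $c^\star$ lies in the box on which $c$ is projected. Expanding $\|c_{i+1}-c^\star\|_2^2$ and summing over the episodes of the stage gives the usual gradient bound

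$$\sum_i\langle c^\star-c_i,\ \tau_i\xi-N^i\rangle\le\tfrac12T^{11/10}\|c^\star\|_2^2+T^{-11/10}\sum_i\tau_i^2=\mathcal O^*(T^{9/20}).$$

Also, $\tilde g_i\ge\langle\xi,\tilde\mu+c_i\rangle$ because $\xi\in\widehat\Omega$. By (17), the stage contributes to (a) at most

$$\tau\Big(\frac\gamma2\overline\Gamma+\frac{2F}{\kappa T}\Big)+\langle c^\star,N+\tau\varsigma\mathbf 1\rangle+\mathcal O^*(T^{9/20}).$$

Consider all the stages in which $j$ is the last complete block of $z$. The value of $c^\star_z$ is the same in all of them. Their counts $N_z$ total at most $(1+\kappa)n_j$. Their terms $\tau\varsigma$ total at most $\varsigma T$, which is at most $\kappa n_j$ unless $c^\star_z=0$. Summing over $z$ and $j$ gives

$$(a)\le\frac{\gamma T}2\overline\Gamma+\frac{2F}\kappa+(1+2\kappa)\sum_zy_z\mathcal E_z+\mathcal O^*(T^{9/20}).\tag{18}$$

### C.4 Analysis of Term (b)

Let $J=J_z\ge1$ be the block of $z$ in progress at time $T$. The earlier blocks are complete, so

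$$n_J\le n_0+\kappa\sum_{j<J}n_j\le n_0+\kappa N_T(z).\tag{19}$$

Sum geometric series, use $(\bar nn)^{1/4}\le\sqrt{\bar n}+n/\sqrt{\bar n}$, and apply (14) and (19). This gives

$$\Theta:=\sum_z\sum_{j\le J_z}\sqrt{v_zn_j}\,\theta_{z,j}\le\frac C\kappa\sum_z\sqrt{v_z}\Big(\sqrt{\bar n_z}+\frac{n_{J_z}}{\sqrt{\bar n_z}}\Big)\le\frac{2CF}\kappa .$$

The bonus $B_{z,j}$ is paid at most $2n_j$ times. Hence

$$(b)\le2\Theta+\mathcal O^*(T^{9/20}).\tag{20}$$

### C.5 Analysis of Term (c)

Fix $z$. Let $\Sigma_j$ be the sum of $\zeta$ over block $j$. Suppose that $m\le n_J$ outcomes of block $J$ have been observed, with sum $\Sigma'$. The contribution of $z$ to (c) equals

$$\Sigma_0+\sum_{j\le J-2}\Big(\frac{n_{j+1}}{n_j}-1\Big)\Sigma_j+\Big(\frac m{n_{J-1}}-1\Big)\Sigma_{J-1}-\Sigma' .$$

The first term is $\mathcal O^*(\sqrt{n_0})$ by (E3). The coefficients in the sum lie in $[0,\kappa]$, and the last two lie in $[-1,1]$. Each remaining sum from block $j$ is at most $\sqrt{v_zn_j}(\theta_{z,j}+X_{z,j})$ in absolute value.

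The terms in $\theta$ total at most $\Theta$ over all pairs. For the terms in $X$, note that $\kappa^2\sum_{j\le J-2}n_j+2n_J\le4n_J$. By Cauchy–Schwarz, these terms total at most

$$\sqrt{8v_zn_J\,\mathcal E_z}\le y'_z\mathcal E_z+\frac{2v_zn_J}{y'_z},\qquad\text{where}\quad y'_z=\min\Big\{\frac{\sqrt\kappa}\gamma,\ \sqrt{v_z\bar n_z}\Big\}.$$

The point mass at $N_T/T\in\overline\Omega$ shows that $\langle N_T,v\rangle\le T\overline\Gamma$. Using (14) and (19) once more, we obtain

$$(c)\le\Theta+\sum_zy'_z\mathcal E_z+2\sqrt\kappa\,\gamma T\overline\Gamma+2F+\mathcal O^*(T^{9/20}).\tag{21}$$

### C.6 Combining the terms

Let $\bar y_z=(1+2\kappa)y_z+y'_z$. These weights depend on the data only through the pilot batches. They satisfy

$$\bar y_z\le\frac{1+3\sqrt\kappa}\gamma=\beta\sqrt T,\qquad\sum_z\bar y_z\le2F .$$

By (13), (18), (20) and (21), on the good event,

$$\mathfrak R_T\le(1+4\sqrt\kappa)(1+3\sqrt\kappa)\frac{\overline\Gamma\sqrt T}{2\beta}+\sum_z\bar y_z\mathcal E_z+\frac{CF}\kappa+\mathcal O^*(T^{9/20}).$$

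Condition again on pilot batches that satisfy (E2). Independence, Jensen's inequality and (10) give

$$\log\mathbb E\exp\Big(\sum_z\frac{\bar y_z\mathcal E_z}{\beta\sqrt T}\Big)\le\sum_z\frac{\bar y_z}{\beta\sqrt T}\cdot\frac C\kappa\le\frac{2CF}{\kappa\beta\sqrt T}.$$

By Markov's inequality, except with probability $\delta$,

$$\sum_z\bar y_z\mathcal E_z\le\beta\sqrt T\log\frac1\delta+\frac{2CF}\kappa .$$

Finally, $\sqrt\kappa=\eta/10$ gives $(1+4\sqrt\kappa)(1+3\sqrt\kappa)\le1+\eta$. Substituting (9) proves Theorem 12. $\square$

## Appendix D. Proof of Theorem 15

We use the notation of Appendix A, and write $L=\log(1/\delta)$.

### D.1 The lower bound

Fix $\rho$ with mean $\xi$. Abbreviate $\|\omega\|=\|\omega\|_\xi$ and $G=\mathbb E_\rho\|\omega\|$. If $\Gamma^\circ=0$, it is enough to note that (5) for $M$ itself and Chebyshev's inequality bound $q_M(\delta)$ from below, uniformly in $\delta\le1/2$. So assume $G>0$. Removing the atoms of norm zero and renormalizing does not decrease $G$, so we assume that there are none.

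For a probability vector $m$ on $\mathcal Z$, put

$$k_z=\tfrac12\mathbf V^\star_z\,\mathbb E_\rho\Big[\frac{h_z^2}{\|\omega\|}\Big],\qquad Q_\omega(m)=\frac1{\|\omega\|^2}\sum_zm_z\mathbf V^\star_zh_z(\omega)^2 .$$

Then $\langle\xi,k\rangle=G/2$ and $\mathbb E_\rho[\|\omega\|Q_\omega(m)]=2\langle m,k\rangle$.

Fix $x\in(0,1)$. Use $t^{-1/2}\ge(3-t)/2$ and average over $\rho$. This shows that for each $m$, some $\omega$ in the support of $\rho$ satisfies

$$\langle m-\omega,k\rangle+\frac{\|\omega\|}{\sqrt{Q_\omega(m)+x}}\ge(1-x)G.\tag{22}$$

Let $y=(1-x)\sqrt{2L}$, and let $M^0=M[\lambda^0]$ with $\lambda^0_z=-\frac y2\mathbb E_\rho[h_z^2/\|\omega\|]$. Partition the simplex into $n$ cells on which $\langle\cdot,k\rangle$ and every $Q_\omega$ vary by at most $x$. The number $n$ depends on neither $T$ nor $\delta$.

For any algorithms, along a subsequence, one cell contains $N_T/T$ with $\mathbb P^0$-probability at least $1/n$. Pick $m$ in this cell and $\omega$ satisfying (22), and let

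$$M^1=M\Big[\lambda^0+\frac{y\,h(\omega)}{\|\omega\|\sqrt{Q_\omega(m)+x}}\Big].$$

The size of this perturbation is bounded independently of the algorithms.

Apply Chebyshev's inequality to $W_T$ and to the martingale part of the log-likelihood ratio. By (4)–(6) and (22), for large $T$ there is an event of $\mathbb P^0$-probability at least $1/(2n)$ on which

$$\frac{Tg^\star(M^1)-\sum_tr_t}{\sqrt T}\ge y\big((1-x)G-x\big)-C',\qquad\log\frac{d\mathbb P^0}{d\mathbb P^1}\le\frac{y^2}2+C'(y+1).$$

Here $C'$ depends only on $M$, $\rho$ and $x$. The $\mathbb P^1$-probability of this event is at least $e^{-y^2/2-C'(y+1)}/(2n)$, which exceeds $\delta$ when $\delta$ is small. Hence

$$\liminf_{\delta\to0}\frac{q_M(\delta)}{\sqrt{2L}}\ge(1-x)\big((1-x)G-x\big).$$

Let $x\to0$ and take the supremum over $\rho$.

### D.2 The upper bounds

For every $\beta$, we have $q_M(\delta)\le\alpha_M(\beta)+\beta L$. Take $\beta=x/\sqrt L$, apply Theorem 13, and optimize over $x>0$. This gives the bound $\sqrt\Gamma$. Since $\Gamma^\circ=0$ implies $\Gamma=0$, we may now assume $\Gamma^\circ>0$.

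For the other bound we use phased elimination, tuned to $M$ and $K$. We argue along an arbitrary sequence $M'_T\in\mathcal B(M,K/\sqrt T)$. Let $\mathcal U_0$ be the set of vertices of $\Omega_0$. To *run* a vertex $\omega$ means to travel to its recurrent class and then follow its policy. A run of length $\tau$ proportional to $T$ has visit counts $\tau(\omega+o_{\mathbb P}(1))$, and it includes $\mathcal O_{\mathbb P}(1)$ plays with $\varphi>0$.

For a non-empty $\mathcal U\subseteq\mathcal U_0$, apply Lemma 10 with $I(\omega,\xi)=\|\omega\|_{\xi+x\mathbf 1}$, and take a limit point as $x\downarrow0$. This gives a law $\rho$ on $\mathcal U$ whose mean $\xi$ satisfies $\max_{\omega\in\mathcal U}\|\omega\|_\xi^2\le\Gamma^\circ$.

The learner first runs any vertex for $2^{-J}T$ steps. It then performs phases $j=J,J-1,\dots,1$ of lengths $2^{-j}T$, starting from $\mathcal U=\mathcal U_0$. In each phase, it runs the surviving vertices in the proportions $\rho$. It estimates $\vartheta_z$ by $\sqrt T$ times the average of $f^\star-P_zf^\star$ over the visits to $z$ in that phase. Pairs with $\mathbf V^\star_z=0$ have $\vartheta_z=0$ and need no estimate.

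By the martingale central limit theorem, the resulting error in $\langle\omega,\vartheta\rangle$ is asymptotically Gaussian, with variance at most $2^j\Gamma^\circ$ for each surviving $\omega$. Let

$$\Delta_j=\sqrt{2^{j+1}\Gamma^\circ\log(2^{j+2}|\mathcal U_0|/\delta)} .$$

The learner eliminates the vertices whose estimate is more than $2\Delta_j$ below the best one. Except with probability $\delta/2+o(1)$, all errors in every phase $j$ are at most $\Delta_j$. In that case the best vertex survives, and every survivor of phase $j$ is within $4\Delta_j$ of it.

The predictable variation of $W_T$ is at most $T(\sigma_0^2+o_{\mathbb P}(1))$, and $\sigma_0^2\le\Gamma^\circ$. By Freedman's inequality, $-W_T/\sqrt T\le\sqrt{2\Gamma^\circ\log(2/\delta)}$ except with probability $\delta/2+o(1)$.

Since $\vartheta$ is bounded in terms of $M$ and $K$, we can fix $J$ so that the first $2^{1-J}T$ steps contribute at most $1$ to $\max_\omega\langle\omega,\vartheta\rangle-\langle N_T/T,\vartheta\rangle$. By (4) and (5),

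$$q_M(\delta)\le2+4\sum_{j\ge1}2^{-j}\Delta_{j+1}+\sqrt{2\Gamma^\circ\log(2/\delta)} .$$

Divided by $\sqrt{2\Gamma^\circ L}$, the right-hand side tends to $4\sqrt2\,(1+\sqrt2)+1<15$.

### D.3 The equality case

Suppose that $\omega_z\in\{0,w_z\}$ on the vertices of $\Omega_0$, where $w_z=\max_{\Omega_0}\omega_z$. Put $W=\sum_zw_z\mathbf V^\star_z$. Let $\xi$ maximize $\sum_zw_z\mathbf V^\star_z\log\xi_z$ over $\Omega_0$, omitting the terms of weight zero. First-order optimality gives, for every vertex $\omega$,

$$\|\omega\|_\xi^2=\sum_zw_z\mathbf V^\star_z\frac{\omega_z}{\xi_z}\le W .$$

Let $\rho$ be a law on the vertices with mean $\xi$. The left-hand side has mean $W$ under $\rho$, so it equals $W$ on the support of $\rho$. Thus $\Gamma^\circ\ge W$. Lemma 9(i) gives $\Gamma\le W$, which completes the proof. $\square$
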